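# Stepsize Thresholds for a Bundle Method for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the bundle method of Nguyen, Strodiot and Nguyen for nonsmooth equilibrium problems. Its convergence theorem rests on two inequalities, and requires that a ratio $\theta$ of their constants not exceed the tolerance $\mu$ of the serious step test. First, we enlarge the stepsize range of that theorem. Then, adding the usual Lipschitz-type condition with constant $L$, we remove the restriction $\theta\le\mu$. The unchanged method converges for all nonsummable stepsizes below a bound of order $\mu^2/(L(\mu+\theta))$, or of order $\mu/(L(1+\theta+\ln(1/\mu)))$ if the problem is also monotone. These orders are optimal for $\theta\ge\mu$ and $\theta\ge1$, respectively, and the added condition cannot be dropped. Finally, we consider generalized variational inequalities with a $\gamma$-co-coercive operator and a Euclidean proximal term. The threshold for a constant stepsize, in the worst case over all dimensions, is $(\pi+o(1))\gamma\mu/\ln(1/\mu)$ as $\mu\to0$. The previously known sufficient bound is $2\gamma\mu^2$.

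**Keywords** Equilibrium problems · Bundle methods · Auxiliary problem principle · Co-coercivity

**Mathematics Subject Classification** 90C33 · 90C25 · 49J40

## 1 Introduction

Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex. The function $f:C\times C\to\mathbb R$ is continuous, vanishes on the diagonal and is convex in its second argument. We consider the equilibrium problem

$$(EP)\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge0 \text{ for every } y\in C,$$

which we assume to be solvable. The model covers convex minimization, Nash games and variational inequalities [1]. In particular, the choice

$$f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x),\tag{1}$$

with $F$ continuous and $\varphi$ continuous and convex, gives the generalized variational inequality problem (GVIP).

Mastroeni [13] adapted Cohen's auxiliary problem principle [2] to (EP). An iteration is one proximal step on $f(x^k,\cdot)$, with stepsize $\epsilon_k$ and a $\beta$-strongly convex kernel. Nguyen, Strodiot and Nguyen [15] made this scheme implementable. They replace $f(x^k,\cdot)$ by a convex minorant $\bar f_k$ and accept the resulting point $y$ when $f(x^k,y)\le\mu\bar f_k(y)$. Their main result ([15], Theorems 3 and 6) assumes that, for some function $g\ge0$, some $\gamma,c,d>0$ and all $x,y,z\in C$,

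$$(i)\quad f(x,y)\ge0\ \Rightarrow\ f(y,x)\le-\gamma g(x,y),$$

$$(ii)\quad f(x,z)-f(x,y)-f(y,z)\le c\,g(x,y)+d\|z-y\|^2 .$$

It gives convergence provided that

$$c/\gamma\le\mu\le1,\qquad \beta\mu/(2d)>\epsilon_0\ge\epsilon_1\ge\dots\ge\underline\epsilon>0.\tag{2}$$

For (GVIP), suppose that $F$ is $\gamma$-co-coercive, that is,

$$\langle F(x)-F(y),x-y\rangle\ge\gamma\|F(x)-F(y)\|^2\qquad\forall x,y\in C.\tag{3}$$

Then (2) yields the bound $\epsilon_0<2\beta\gamma\mu^2$ of Salmon, Strodiot and Nguyen [17]. The case $\mu=1$ is due to Zhu and Marcotte [18].

The first inequality in (2) cannot be met by shortening the steps, and for $c>\gamma$ it excludes even the exact iteration. Sometimes $c$ can be decreased at the expense of $d$, as for (GVIP), but the price is a stepsize of order $\mu^2$. Bundle methods for convex minimization have no such restrictions [3,4].

Later work on the exact iteration established linear rates for strongly monotone [14] and strongly pseudomonotone [7] functions, again with an inequality between the modulus and a Lipschitz-type constant. Hieu [11] gave an inertial variant for the strongly pseudomonotone case that needs no knowledge of the constants. A bundle variant with inexact data appears in [8]. Extragradient, golden ratio and projection methods [16,12,5] converge under weaker monotonicity assumptions than ours, but they use different iterations. For the method of [15] with $\mu<1$, we know of no improvement of (2) or of the bound $2\beta\gamma\mu^2$.

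Our aim is to find the stepsize thresholds of that method. We use the following conditions, in which $\theta,L>0$ and $x,y,z$ range over $C$:

$$(H1)\quad f(x^*,z)-f(x^*,y)-f(y,z)\le-\theta f(y,x^*)+L\|z-y\|^2\ \text{ for every solution }x^*;$$

$$(H2)\quad f(x,z)\le f(x,y)+f(y,z)+L\|x-y\|^2+L\|y-z\|^2;$$

$$(H3)\quad f(x,y)+f(y,x)\le2L\|x-y\|^2 .$$

Conditions (i) and (ii) imply (H1) with $\theta=c/\gamma$ and $L=d$. Condition (H2) is Mastroeni's Lipschitz-type condition. Condition (H3) holds whenever $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$. Put

$$\bar\epsilon_1=\frac{\beta\mu^2}{20L(\mu+2\theta)},\qquad \bar\epsilon_2=\frac{\beta\mu}{16L\,(7+13\theta+\log_2(1/\mu))}.\tag{4}$$

Our main result, Theorem 3, contains the theorem of [15] and extends it to all $\theta$ and $\mu$. Nonsummable stepsizes give convergence if their upper limit is below $\bar\epsilon_1$ under (H1)–(H2), or below $\bar\epsilon_2$ under (H1)–(H3). They need not be monotone or bounded away from zero. Up to absolute factors, $\bar\epsilon_1$ is optimal for $\theta\ge\mu$ and $\bar\epsilon_2$ is optimal for $\theta\ge1$, logarithm included. For co-coercive (GVIP) with a constant stepsize, we also find the exact asymptotic constant, which is $\pi$. The numerical factors in (4) are not optimized, and in the co-coercive case our bounds exceed $2\beta\gamma\mu^2$ only for small $\mu$.

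The proof in [15] uses (H1) at every iteration. We use it once per block of iterations and control the inside of each block by bisection, an argument borrowed from the sewing lemma [9,10]. The logarithm arises because, under (H3), the squared displacement over $j$ steps grows on average like $j$ rather than $j^2$, until $j$ is about $1/\mu$. The constant $\pi$ comes from a discrete form of Douglas' formula for the $H^{1/2}$ seminorm [6].

Section 2 treats the algorithm with general minorants, and Section 3 its bundle implementation. Section 4 deals with (GVIP). Section 5 contains the remaining optimality examples.

## 2 The General Algorithm

Let $h$ be differentiable and strongly convex on $C$ with modulus $\beta>0$, and let $\nabla h$ be Lipschitz continuous on $C$ with constant $\Lambda$. Set $D(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$, so that

$$\tfrac\beta2\|u-x\|^2\le D(u,x)\le\tfrac\Lambda2\|u-x\|^2 .$$

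The following notion and algorithm are those of [15].

**Definition 1** Given $\mu\in(0,1]$, a convex function $\bar f_k:C\to\mathbb R$ is a $\mu$-approximation at $x^k$ when $\bar f_k\le f(x^k,\cdot)$ and the solution $y^k$ of

$$(\bar P_k)\qquad \min_{y\in C}\ \{\epsilon_k\bar f_k(y)+D(y,x^k)\}$$

satisfies $f(x^k,y^k)\le\mu\bar f_k(y^k)$.

**General Algorithm.** *Fix $x^0\in C$, $\mu\in(0,1]$ and stepsizes $\epsilon_k>0$. For $k=0,1,\dots$, select any $\mu$-approximation at $x^k$ and put $x^{k+1}=y^k$.*

We denote the predicted decrease, the actual decrease and the aggregate subgradient by

$$v_k=-\bar f_k(x^{k+1}),\qquad w_k=-f(x^k,x^{k+1}),\qquad \xi_k=\frac{\nabla h(x^k)-\nabla h(x^{k+1})}{\epsilon_k}.$$

The first lemma collects standard facts about a proximal step.

**Lemma 1** *For all $k$ and all $u\in C$,*

$$f(x^k,u)+v_k\ge\langle\xi_k,u-x^{k+1}\rangle,\tag{5}$$

$$\beta\|x^{k+1}-x^k\|^2\le\epsilon_kv_k,\qquad \|\xi_k\|^2\le\frac{\Lambda^2v_k}{\beta\epsilon_k},\qquad 0\le\mu v_k\le w_k,\tag{6}$$

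$$D(u,x^{k+1})\le D(u,x^k)-\tfrac\beta2\|x^{k+1}-x^k\|^2+\epsilon_k\big(f(x^k,u)+v_k\big).\tag{7}$$

*Proof.* Optimality in $(\bar P_k)$ gives $\bar f_k(u)+v_k\ge\langle\xi_k,u-x^{k+1}\rangle$, and (5) follows. Taking $u=x^k$ and using strong convexity, we get the first inequality in (6). The second then follows from the Lipschitz continuity of $\nabla h$, and the third from Definition 1. For (7), insert (5) in the identity

$$D(u,x^{k+1})=D(u,x^k)-D(x^{k+1},x^k)+\epsilon_k\langle\xi_k,u-x^{k+1}\rangle.\qquad\square$$

The analysis has two stages. We show that summability of $\{v_k\}$ forces convergence, and then we prove summability.

**Theorem 1** *Assume that $f(y,x^*)\le0$ for all $y\in C$ and all solutions $x^*$. If $\{\epsilon_k\}$ is bounded, $\sum\epsilon_k=+\infty$ and $\sum v_k<+\infty$, then $\{x^k\}$ converges to a solution of (EP).*

*Proof.* For each solution $x^*$, (7) gives $D(x^*,x^{k+1})\le D(x^*,x^k)+\epsilon_kv_k$. Hence $D(x^*,x^k)$ converges and $\{x^k\}$ is bounded.

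The assumptions on the two series give a subsequence along which $v_k/\epsilon_k\to0$ and $x^k\to\bar x$. Along it, $\xi_k\to0$ by (6), so (5) shows that $\bar x$ is a solution. The convergent sequence $D(\bar x,x^k)$ tends to zero along this subsequence. Therefore $x^k\to\bar x$. □

Taking $z=y$ in (H1) shows that (H1) implies the first assumption of Theorem 1.

For the second stage, we suppose that $\epsilon_k\le\bar\epsilon$ for all $k$, and we treat two cases together.

- *Case 1:* (H1) and (H2) hold, $\bar\epsilon=\bar\epsilon_1$ and $\delta(s)=s$.
- *Case 2:* (H1)–(H3) hold, $\bar\epsilon=\bar\epsilon_2$ and $\delta(s)=\min\{s,2+4\mu s\}$.

Define

$$\eta=\frac{L\bar\epsilon}{\beta\mu},\qquad S=1+\frac{2\theta}\mu,\qquad\psi(s)=2\sum_{j\ge0}\delta(2^{-j}s).$$

The functions $\delta$ and $\psi$ are nondecreasing. The bounds (4) are chosen so that

$$\eta\,(\psi(S)+\delta(S))\le1/4.\tag{8}$$

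Indeed, in Case 1 we have $\psi(S)+\delta(S)=5S$ and $\eta=1/(20S)$. In Case 2, write $S=2^pt$ with $p$ a nonnegative integer and $1\le t<2$. Then

$$\sum_{j\ge0}\min\{2^{-j}S,2\}=2p+2t\le2+2\log_2S.$$

Moreover, $\delta(s)\le\min\{s,2\}+4\mu s$, $\mu S\le1+2\theta$ and $\log_2(1+2\theta)\le3\theta$. It follows that

$$\psi(S)+\delta(S)\le6+4\log_2S+20\mu S\le26+52\theta+4\log_2(1/\mu),$$

which proves (8).

For indices $a\le b$, put

$$s(a,b)=\sum_{k=a}^{b-1}\frac{\epsilon_k}{\bar\epsilon},\qquad W(a,b)=\sum_{k=a}^{b-1}w_k,\qquad Q(a,b)=L\|x^b-x^a\|^2,$$

$$E^+(a,b)=f(x^a,x^b)+W(a,b),\qquad E^-(a,b)=f(x^b,x^a)-W(a,b).$$

The next lemma compares a block of iterations with a single step from $x^a$ to $x^b$.

**Lemma 2** *If $s=s(a,b)\le S$, then*

$$Q(a,b)\le\eta\,\delta(s)\,W(a,b),\tag{9}$$

$$E^+(a,b)\le\eta\,\psi(s)\,W(a,b).\tag{10}$$

*In Case 2, inequality (10) also holds for $E^-$.*

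*Proof.* We prove all assertions together by induction on $b-a$. They are trivial for $a=b$, so let $a<b$.

By the Cauchy–Schwarz inequality and (6),

$$Q(a,b)\le L\Big(\sum_{k=a}^{b-1}\epsilon_k\Big)\sum_{k=a}^{b-1}\frac{\|x^{k+1}-x^k\|^2}{\epsilon_k}\le\eta\,s\,W(a,b).$$

This is (9) in Case 1. In Case 2, the induction hypothesis for $E^-$ and (8) give $f(x^k,x^a)\le2W(a,b)$ for $a\le k<b$. Summing (7) over these $k$ with $u=x^a$, we obtain

$$\tfrac\beta2\|x^b-x^a\|^2\le D(x^a,x^b)\le\bar\epsilon\,(2s+1/\mu)\,W(a,b).$$

Thus $Q(a,b)\le\eta(2+4\mu s)W(a,b)$, and (9) holds in Case 2 as well.

Now let $m\in\{a,\dots,b-1\}$ be the largest index with $s(a,m)\le s/2$. Then $s(m+1,b)\le s/2$. Let $E$ stand for $E^+$ or, in Case 2, for $E^-$. Two applications of (H2) give

$$\begin{aligned}E(a,b)\le{}&E(a,m)+E(m,m+1)+E(m+1,b)\\&+Q(a,m)+Q(m,b)+Q(m,m+1)+Q(m+1,b).\end{aligned}$$

Here $E^+(m,m+1)=0$, and $E^-(m,m+1)\le2Q(m,m+1)$ under (H3). By (6), $Q(m,m+1)\le\eta\min\{s,1\}\,w_m$. We bound the other three $Q$-terms by (9), and the other two $E$-terms by the induction hypothesis. This yields

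$$E(a,b)\le\eta\big[\psi(s/2)+2\delta(s)\big]\big(W(a,m)+W(m+1,b)\big)+\eta\big[\delta(s)+3\min\{s,1\}\big]w_m .$$

The first bracket equals $\psi(s)$. Since $\delta(t)\ge\min\{t,1\}$ and $\sum_{j\ge1}\min\{2^{-j}s,1\}\ge\min\{s,1\}$, we have

$$\psi(s)\ge2\delta(s)+2\min\{s,1\}\ge\delta(s)+3\min\{s,1\}.$$

So the second bracket is at most $\psi(s)$, and the induction is complete. □

**Theorem 2** *In Cases 1 and 2, every solution $x^*$ satisfies*

$$\sum_{k\ge0}v_k\le K:=\frac{2D(x^*,x^0)}{\bar\epsilon}+\frac4\mu\big(f(x^*,x^0)-\theta f(x^0,x^*)\big).\tag{11}$$

*Proof.* Put $\Phi_k=f(x^*,x^k)\ge0$ and $q_k=-f(x^k,x^*)\ge0$. By (H1),

$$W(a,b)=E^+(a,b)-f(x^a,x^b)\le E^+(a,b)+Q(a,b)+\Phi_a-\Phi_b+\theta q_a .$$

Lemma 2 and (8) therefore give

$$\tfrac34W(a,b)\le\Phi_a-\Phi_b+\theta q_a\qquad\text{whenever } s(a,b)\le S.\tag{12}$$

Fix $N\ge1$, and let $\sigma=2\theta/\mu$ and $t_k=s(0,k)$. For $r\in[0,\sigma)$, call an index $k<N$ *marked* if $[t_k,t_{k+1})$ meets $r+\sigma\mathbb Z$. Cut $\{0,\dots,N\}$ at $0$, at $N$ and at the marked indices.

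If $a<b$ are consecutive cutting points, then $[t_{a+1},t_b)$ misses $r+\sigma\mathbb Z$. Hence $s(a,b)\le1+\sigma=S$. Adding (12) over the blocks gives

$$\tfrac34W(0,N)\le\Phi_0+\theta q_0+\theta\sum_{k\text{ marked}}q_k .$$

The proportion of values $r$ for which $k$ is marked is at most $\epsilon_k/(\sigma\bar\epsilon)$. Averaging over $r$, we obtain

$$\tfrac34W(0,N)\le\Phi_0+\theta q_0+\frac\mu{2\bar\epsilon}\sum_{k<N}\epsilon_kq_k .$$

On the other hand, (7) with $u=x^*$ gives

$$\sum_{k<N}\epsilon_kq_k\le D(x^*,x^0)+\sum_{k<N}\epsilon_kv_k,\tag{13}$$

and the last sum is at most $\bar\epsilon W(0,N)/\mu$. Consequently,

$$\tfrac14W(0,N)\le\Phi_0+\theta q_0+\frac{\mu D(x^*,x^0)}{2\bar\epsilon}.$$

Since $\mu v_k\le w_k$, this proves (11). □

We can now state the main result.

**Theorem 3** *Assume (H1), and let $\mu\in(0,1]$ and $\sum\epsilon_k=+\infty$. Every sequence produced by the General Algorithm converges to a solution of (EP) in each of the following situations:*

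*(a) $\theta\le\mu$, and $\{\epsilon_k\}$ is nonincreasing with $0<\lim\epsilon_k<\beta(2\mu-\theta)/(2L)$;*

*(b) (H2) holds and $\limsup\epsilon_k<\bar\epsilon_1$;*

*(c) (H2) and (H3) hold and $\limsup\epsilon_k<\bar\epsilon_2$.*

*Proof.* After discarding finitely many iterations, we may assume that every $\epsilon_k$ is below the relevant bound. Then (b) and (c) follow from Theorems 1 and 2.

For (a), we take the Lyapunov function of [15] with the weight $1/\theta$ in place of $1/\mu$:

$$\Gamma_k=D(x^*,x^k)+\frac{\epsilon_k}{\theta}\Phi_k .$$

By (H1), $\Phi_{k+1}-\Phi_k\le-\mu v_k+\theta q_k+L\|x^{k+1}-x^k\|^2$. Together with (7), (6) and $\epsilon_{k+1}\le\epsilon_k$, this gives

$$\begin{aligned}\Gamma_{k+1}-\Gamma_k&\le\Big(\frac{L\epsilon_k}\theta-\frac\beta2\Big)\|x^{k+1}-x^k\|^2-\Big(\frac\mu\theta-1\Big)\epsilon_kv_k\\&\le-\frac1\theta\Big(\frac{\beta(2\mu-\theta)}2-L\epsilon_0\Big)\|x^{k+1}-x^k\|^2 .\end{aligned}$$

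So $\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$. It follows that $\xi_k\to0$ and, by continuity of $f$, that $v_k\le w_k/\mu\to0$. By (5), any limit point $\bar x$ is a solution. For $x^*=\bar x$, the nonincreasing sequence $\Gamma_k$ tends to zero along a subsequence. Hence $x^k\to\bar x$. □

**Remark 1** Part (a) contains Theorem 3 of [15], because $2\mu-\theta\ge\mu$. By part (b), under (H1) and (H2) any stepsizes with $\epsilon_k\to0$ and $\sum\epsilon_k=+\infty$ work for every $\mu$. This rule uses no constant of the problem.

The next two propositions relate our conditions to those of [15] and [13].

**Proposition 1** *Assume (i) and (ii), and let $\theta=c/\gamma$.*

*(a) (H1) holds for every $L\ge d$.*

*(b) If $g(x,y)\le G\|x-y\|^2$ on $C\times C$, then (H1) and (H2) hold with $L=\max\{cG,d\}$.*

*(c) If $c<\gamma$ and $f(x,y)+f(y,x)\le-\gamma g(x,y)$ on $C\times C$, then (H1)–(H3) hold with $L=d\max\{1,c/(\gamma-c)\}$.*

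*Proof.* For a solution $x^*$, (i) gives $g(x^*,y)\le-f(y,x^*)/\gamma$, so (a) follows from (ii). Part (b) is immediate. In (c), $f$ is monotone, and (ii) with $z=x$ gives $(\gamma-c)g(x,y)\le d\|x-y\|^2$. So (b) applies with $G=d/(\gamma-c)$. □

In the situation of (c), no separate Lipschitz-type assumption is needed: the requirement $c\le\mu\gamma$ is replaced by $c<\gamma$, for every $\mu$.

**Proposition 2** *Assume (H2) and $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$ on $C\times C$, for some $\gamma>0$. Then (H1)–(H3) hold with $\theta=L/\gamma$. If $\epsilon_k=\epsilon\le\bar\epsilon_2$ for all $k$, then*

$$\gamma\|x^k-x^*\|^2\le T\Big(1-\frac1T\Big)^k|f(x^0,x^*)|,\qquad T=\frac{3\Lambda}{2\gamma\epsilon}+\frac{4(1+\theta)}\mu .$$

*Proof.* The first claim follows from monotonicity and Proposition 1 with $g(x,y)=\|x-y\|^2$ and $c=d=L$. Strong monotonicity also gives $q_k\ge\Phi_k+\gamma\|x^k-x^*\|^2$.

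Let $R_k=\sum_{j\ge k}q_j$. Applying (13) and (11) to the sequence started at $x^k$, we get

$$R_k\le\frac{3D(x^*,x^k)}\epsilon+\frac{4(\Phi_k+\theta q_k)}\mu\le Tq_k .$$

Hence $R_{k+1}=R_k-q_k\le(1-1/T)R_k$. The conclusion follows from $\gamma\|x^k-x^*\|^2\le R_k$ and $R_0\le Tq_0$. □

## 3 The Bundle Algorithm

Here $\mu<1$. We assume that a subgradient $s_k(y)$ of $f(x^k,\cdot)$ is available at each $y\in C$, and that $s_k$ is bounded on bounded sets. The implementation of [15] builds a $\mu$-approximation as follows.

**Bundle Algorithm** (iteration $k$).

**Step 1.** *Take a piecewise linear convex minorant $\bar f_k^1$ of $f(x^k,\cdot)$ and put $i=1$.*

**Step 2.** *Solve $(\bar P_k)$ with the model $\bar f^i_k$, obtaining $y^i$. If $f(x^k,y^i)\le\mu\bar f_k^i(y^i)$, make the serious step $x^{k+1}=y^i$.*

**Step 3.** *Otherwise, take a piecewise linear convex minorant $\bar f_k^{i+1}$ of $f(x^k,\cdot)$ that dominates on $C$ the two affine functions*

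$$f(x^k,y^i)+\langle s_k(y^i),\cdot-y^i\rangle,\qquad \bar f^i_k(y^i)+\epsilon_k^{-1}\langle\nabla h(x^k)-\nabla h(y^i),\cdot-y^i\rangle .$$

*Replace $i$ by $i+1$ and return to Step 2.*

By Theorem 4 of [15], this loop is finite whenever $x^k$ does not solve (EP). That result uses neither (i), (ii) nor (2).

As in [15], a point $x\in C$ is *$\Delta$-stationary* if some $\xi$ with $\|\xi\|\le\Delta$ satisfies $f(x,y)\ge\langle\xi,y-x\rangle-\Delta$ for all $y\in C$.

**Theorem 4** *Under the assumptions of Theorem 3, either the Bundle Algorithm makes finitely many serious steps and the last $x^k$ solves (EP), or $\{x^k\}$ converges to a solution. In Cases 1 and 2 with a constant stepsize $\epsilon$, for every $\Delta>0$ at most*

$$K\max\{1/\Delta,\ \Lambda^2/(\beta\epsilon\Delta^2)\}$$

*of the iterates $x^k$ fail to be $\Delta$-stationary, where $K$ is given by (11).*

*Proof.* Serious steps are steps of the General Algorithm. So the first claim follows from Theorem 3 and the result just quoted.

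Since $\langle\xi_k,x^k-x^{k+1}\rangle\ge0$, (5) gives $f(x^k,y)\ge\langle\xi_k,y-x^k\rangle-v_k$. By (6), $x^k$ is therefore $\Delta$-stationary when $v_k\le\min\{\Delta,\beta\epsilon\Delta^2/\Lambda^2\}$. Now use (11), whose proof also applies to finite sequences. □

## 4 Application to variational inequality problems

Let $f$ be given by (1). For a solution $x^*$ and $\Phi=f(x^*,\cdot)\ge0$, we have

$$f(x,y)=\Phi(y)-\Phi(x)+\langle F(x)-F(x^*),y-x\rangle.\tag{14}$$

Under (3), it follows that

$$-f(y,x^*)\ge\gamma\|F(y)-F(x^*)\|^2.\tag{15}$$

**Proposition 3** *If $F$ is Lipschitz continuous with constant $2L$, then (H2) and (H3) hold. If $F$ is $\gamma$-co-coercive and $4\theta L\gamma\ge1$, then (H1) holds.*

*Proof.* We have

$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle$$

and $f(x,y)+f(y,x)=-\langle F(x)-F(y),x-y\rangle$. These identities give the first claim. For the second, bound the displayed expression by $\|F(x)-F(y)\|^2/(4L)+L\|z-y\|^2$, take $x=x^*$ and use (15). □

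For a $\gamma$-co-coercive $F$ we may take $\theta=1/2$ and $L=1/(2\gamma)$. Theorem 3(c) then allows stepsizes of order $\beta\gamma\mu/\ln(1/\mu)$ for small $\mu$. To find the exact constant, we replace bisection by a Fourier estimate.

**Lemma 3** *Let $J\ge2$ be even. Let $(X_k)_{k\in\mathbb Z}$ and $(A_k)_{k\in\mathbb Z}$ be sequences in $\mathbb R^n$ with finitely many nonzero increments, such that $\langle A_k-A_l,X_k-X_l\rangle\ge\gamma\|A_k-A_l\|^2$ for all $k,l$. Put*

$$M_j^2=\sum_k\|X_{k+j}-X_k\|^2,\qquad u_k=X_k-X_{k+1}-\frac{X_k-X_{k+J}}J .$$

*Then*

$$2\gamma\sum_k\langle A_k,u_k\rangle\le M_1^2+\sum_{j=1}^J\kappa_jM_j^2,\qquad \kappa_j=\frac1{\pi j^2}+\frac{60}{J^2}.$$

*Proof.* Write $2\gamma A_k=X_k+B_k$. The assumption says that $\|B_k-B_l\|\le\|X_k-X_l\|$. From the identity

$$2\sum_k\langle X_k,X_k-X_{k+j}\rangle=M_j^2+j\big(\|X_{-\infty}\|^2-\|X_{+\infty}\|^2\big)$$

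we get $\sum_k\langle X_k,u_k\rangle=M_1^2/2-M_J^2/(2J)\le M_1^2/2$. It remains to bound $\sum_k\langle B_k,u_k\rangle$.

For $Y=X$ or $Y=B$, and $0<|\omega|\le\pi$, let

$$\hat Y(\omega)=(1-e^{i\omega})^{-1}\sum_k(Y_k-Y_{k+1})e^{-ik\omega}.$$

The sequence $Y_k-Y_{k+j}$ has Fourier transform $(1-e^{ij\omega})\hat Y$. So $u$ has transform $m\hat X$, where

$$m(\omega)=1-e^{i\omega}-(1-e^{iJ\omega})/J.$$

Since $\sum u_k=0$, we can write $u_k=z_k-z_{k-1}$ with $z$ finitely supported. Summation by parts and Parseval's identity give

$$\sum_k\langle B_k,u_k\rangle=\sum_k\langle B_k-B_{k+1},z_k\rangle\le\frac1{2\pi}\int_{-\pi}^\pi|m|\,\|\hat B\|\,\|\hat X\|\,d\omega .$$

By the Cauchy–Schwarz inequality, Parseval's identity and the bound on the increments of $B$,

$$\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{ij\omega}|^2\,\|\hat B\|\,\|\hat X\|\,d\omega\le M_j^2.$$

By symmetry, it therefore suffices to prove, for $0<\omega\le\pi$, that

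$$|m(\omega)|\le\tfrac12|1-e^{i\omega}|^2+\sum_{j=1}^J\kappa_j|1-e^{ij\omega}|^2.\tag{16}$$

Let $\Sigma=\sum_{j=1}^J|1-e^{ij\omega}|^2$, and recall that $|1-e^{it}|\ge2t/\pi$ on $[0,\pi]$.

If $\omega\le2\pi/J$, Taylor's formula gives $|m(\omega)|\le J\omega^2$. The terms with $j\le J/2$ give $\Sigma\ge\omega^2J^3/(6\pi^2)$. Thus $|m(\omega)|\le60\Sigma/J^2$.

If $\omega>2\pi/J$, we use the classical expansion

$$\sum_{j\ge1}\frac{|1-e^{ij\omega}|^2}{\pi j^2}=\omega-\frac{\omega^2}{2\pi},$$

in which the terms with $j>J$ sum to at most $4/(\pi J)$. It gives

$$|m(\omega)|\le\omega+\frac2J\le\sum_{j=1}^J\frac{|1-e^{ij\omega}|^2}{\pi j^2}+\frac{\omega^2}{2\pi}+\frac4J .$$

Here $\omega^2/(2\pi)\le\frac12|1-e^{i\omega}|^2$. Also $|\sum_{j=1}^J\cos j\omega|\le\pi/\omega\le J/2$, so $\Sigma\ge J$ and $4/J\le4\Sigma/J^2$. This proves (16). □

**Theorem 5** *For each $\alpha\in(0,\pi)$ there is $\mu_0\in(0,1)$, depending only on $\alpha$, with the following property. If $\mu\le\mu_0$, $F$ is $\gamma$-co-coercive and*

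$$\epsilon_k=\epsilon\le\frac{\alpha\beta\gamma\mu}{\ln(1/\mu)}\qquad\text{for all }k,$$

*then every sequence produced by the General Algorithm converges to a solution of (GVIP).*

*Proof.* Take an even $J\in[1/\mu,1/\mu+2]$ and fix $N\ge1$. Let $X_k=x^k-x^*$ for $0\le k\le N$. Extend this sequence by $X_0$ for $k<0$ and by $X_N$ for $k>N$. Put $A_k=F(x^*+X_k)-F(x^*)$ and $\Phi_k=\Phi(x^*+X_k)$, and define

$$V=\sum_{k=0}^{N-1}v_k,\qquad Z^2=\sum_{k=-J}^{N-1}\|A_k\|^2,\qquad U=V+\frac{D(x^*,x^0)}\epsilon+J\gamma\|A_0\|^2+J\Phi_0 .$$

Note that $U-V$ does not depend on $N$. Inequality (13), which used only (7), and (15) give $\gamma Z^2\le U$.

We first bound the quantities $M_j$ of Lemma 3. For $t\in\mathbb Z$ and $1\le j\le J$, sum (7) with $u=x^*+X_t$ over $k\in[t,t+j)\cap[0,N)$. By (14),

$$\tfrac\beta2\|X_{t+j}-X_t\|^2\le\epsilon\sum_{k\in[t,t+j)\cap[0,N)}\big(v_k+\Phi_t-\Phi_k+\langle A_k,X_t-X_k\rangle\big).$$

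Now sum over $t$, writing $t=k-l$ with $0\le l<j$. Since $\sum_{k=0}^{N-1}(\Phi_{k-l}-\Phi_k)\le l\Phi_0$, we obtain

$$M_j^2\le\frac{2\epsilon}\beta\Big(jU+Z\sum_{l=0}^{j-1}M_l\Big).$$

Let $R=\max_{1\le j\le J}M_j/\sqrt j$, $R_0=\sqrt{2\epsilon U/\beta}$ and $\zeta=\sqrt{2\epsilon J/(\beta\gamma)}$. The last inequality gives $R^2\le R_0^2+\zeta R_0R$. Hence $R\le(1+\zeta)R_0$, that is,

$$M_j^2\le2(1+\zeta)^2\,\epsilon jU/\beta\qquad(1\le j\le J).\tag{17}$$

Next, (14) gives

$$\mu V\le\sum_{k=0}^{N-1}w_k\le\Phi_0+\sum_k\langle A_k,X_k-X_{k+1}\rangle\le\Phi_0+\frac{ZM_J}J+\sum_k\langle A_k,u_k\rangle .$$

We apply Lemma 3 and (17), using $1/J\le\mu$ and $1+\sum_{j\le J}j\kappa_j\le62+(\ln J)/\pi$. The result is

$$\mu V\le\Phi_0+\rho\mu U,\qquad\rho=\zeta(1+\zeta)+(1+\zeta)^2\frac{\epsilon}{\beta\gamma\mu}\Big(62+\frac{\ln J}\pi\Big).$$

We have $\zeta^2\le6\alpha/\ln(1/\mu)$ and $\ln J\le\ln(3/\mu)$. So $\rho\le\alpha/\pi+o(1)$ as $\mu\to0$, where the error term depends only on $\alpha$ and $\mu$. For small $\mu$ we get $\rho<1$, and then $V$ is bounded independently of $N$. Theorem 1, which applies by (15), completes the proof. □

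To show that $\pi$ cannot be increased, we construct rotating sequences. We identify $\mathbb R^{2P}$ with $\mathbb C^P$, with inner product $\operatorname{Re}\sum\bar x_my_m$, and we take $C=\mathbb C^P$ and $h=\frac12\|\cdot\|^2$. Given $a,b,r_m>0$ and $\omega_m\in(0,\pi/2]$, define for $k\in\mathbb Z$

$$F(x)=(a-ib)x,\qquad x^k=(r_me^{ik\omega_m})_{m\le P},\qquad p^k=x^k-x^{k+1},\qquad\nu^k=p^k-F(x^k),$$

$$\varphi(z)=\sup_{l\in\mathbb Z}\langle\nu^l,z\rangle,\qquad\chi=\sup_{l\in\mathbb Z}\langle\nu^0,x^l-x^0\rangle .$$

The function $\varphi$ is finite and convex, and $F$ is strongly monotone, so (GVIP) has a unique solution. Moreover, $F$ is co-coercive with constant $a/(a^2+b^2)$. Direct computation gives

$$\langle F(x^0),p^0\rangle\ge b\sum_mr_m^2\sin\omega_m,\qquad\|p^0\|^2=2\sum_mr_m^2(1-\cos\omega_m),\tag{18}$$

$$\begin{aligned}\langle\nu^0,x^l-x^0\rangle&=\sum_mr_m^2\big[(a-1+\cos\omega_m)(1-\cos l\omega_m)+(b-\sin\omega_m)\sin l\omega_m\big]\\&\le\sum_mr_m^2\big[2a+(b-\sin\omega_m)\sin l\omega_m\big].\end{aligned}\tag{19}$$

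**Lemma 4** *Suppose that*

$$\langle F(x^0),p^0\rangle\ge\mu(\|p^0\|^2+\chi).\tag{20}$$

*Then, for every $\epsilon>0$, the nonconvergent sequence $\{x^k\}$ can be produced by the General Algorithm applied to $f/\epsilon$, with constant stepsize $\epsilon$ and affine models.*

*Proof.* By scaling, we may assume that $\epsilon=1$. Since $\langle\nu^l,x^k\rangle=\langle\nu^0,x^{k-l}\rangle$, the value $\varphi(x^k)=\langle\nu^k,x^k\rangle+\chi$ does not depend on $k$. The affine function

$$\bar f_k(z)=\langle F(x^k),z-x^k\rangle+\langle\nu^k,z\rangle-\varphi(x^k)=\langle p^k,z-x^k\rangle-\chi$$

is a minorant of $f(x^k,\cdot)$, and the corresponding subproblem has solution $x^k-p^k=x^{k+1}$. Finally, $w_k=\langle F(x^0),p^0\rangle$ and $v_k=\|p^0\|^2+\chi$. So (20) is the test of Definition 1. □

**Theorem 6** *For each $\alpha>\pi$ there is $\mu_0\in(0,1)$ with the following property. Let $\mu\le\mu_0$, $\gamma>0$ and $\epsilon\ge\alpha\gamma\mu/\ln(1/\mu)$. Then, in some dimension, there is a (GVIP) on which the General Algorithm with $h=\frac12\|\cdot\|^2$ and $\epsilon_k=\epsilon$ can produce a nonconstant periodic sequence. The operator $F$ is linear, strongly monotone and $\gamma$-co-coercive, and $\varphi$ is polyhedral.*

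*Proof.* Let $\ell=\ln(1/\mu)$, $N=\lceil1/\mu\rceil$ and $P=\lfloor N/\ell\rfloor$. Choose

$$a=b=\frac{\alpha\mu}{2\ell},\qquad\omega_m=\frac{2\pi m}N,\qquad r_m^2=\frac{1-m/(P+1)}{m\sin\omega_m}\qquad(1\le m\le P).$$

For small $\mu$, all $\omega_m$ lie in $(0,\pi/2]$. The sequences are $N$-periodic, so $\varphi$ is polyhedral. By (18),

$$\langle F(x^0),p^0\rangle\ge b(\ln P-1)=\Big(\frac\alpha2+o(1)\Big)\mu,\qquad\|p^0\|^2\le\sum_m\frac{2\tan(\omega_m/2)}m\le\frac{4\pi}\ell .$$

The sum $\sum_mr_m^2\sin\omega_m\sin mt$ is a Fejér mean of the function $(\pi-t)/2$ on $(0,2\pi)$. Its absolute value is therefore at most $\pi/2$. Also $\sum r_m^2\le\frac N4\sum m^{-2}\le N/2$. Hence (19) gives

$$\chi\le\pi/2+3bN/2=\pi/2+o(1).$$

Since $\alpha>\pi$, inequality (20) holds for small $\mu$. The operator $F/\epsilon$ is co-coercive with constant $\epsilon/(2b)\ge\gamma$, and Lemma 4 applies. □

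**Remark 2** Any affine minorant is an admissible first model, so these cycles also occur in the Bundle Algorithm. For $\alpha>2\pi$, they occur even if the first model must be the linearization at $x^k$.

To see this, choose $\tau$ with $\pi/2<\tau^2<\alpha/4$. Append to $x^k$ the vector $\tau\mathbf e_{k\bmod N}$, where $\mathbf e_0,\dots,\mathbf e_{N-1}$ is the standard basis of $\mathbb C^N$. The proof of Lemma 4 is unchanged. The new coordinates add $a\tau^2$ to $\langle F(x^0),p^0\rangle$ and $2\tau^2$ to $\|p^0\|^2$. For $l\not\equiv0\pmod N$, they add at most $-(1-a)\tau^2$ to $\langle\nu^0,x^l-x^0\rangle$, which makes this quantity negative for small $\mu$. Then $\chi=0$, the function $\varphi$ is differentiable at $x^k$ with gradient $\nu^k$, and (20) still holds.

## 5 Optimality of the stepsize conditions

We now return to Theorem 3. Part (a) below shows that (H2) cannot be dropped when $\theta>\mu$. Parts (b) and (c) show that the bounds (4) have the right order in the stated ranges of $\theta$.

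**Theorem 7** *There is an absolute constant $K_0$ with the following property. Let $h=\frac12\|\cdot\|^2$, $\mu\in(0,1]$, $L>0$ and $\epsilon_k=\epsilon$. The General Algorithm can fail to converge on a solvable problem*

*(a) that is monotone and satisfies (H1), if $\theta>\mu$ and $\epsilon>0$;*

*(b) that satisfies (H1) and (H2), if $\theta\ge\mu$ and $\epsilon\ge2\mu^2/(\theta L)$;*

*(c) that is monotone and satisfies (H1) and (H2), if $\theta\ge1$ and $\epsilon\ge K_0\mu/\big(L(\theta+\ln(1/\mu))\big)$.*

*Proof.* (a) On $C=[-1,1]$, let

$$f(x,y)=\lambda\big(|y|-|x|+ax(y-x)\big),\qquad a,\lambda>0.$$

This function is strongly monotone, and the solution is $0$. The left side of (H1) is at most $\lambda a|y|(1+|y|)$, while $-f(y,0)=\lambda|y|(1+a|y|)$. So (H1) holds for all $\lambda$ and $L$ as soon as $\theta\ge\max\{a,2a/(1+a)\}$.

If $\mu<1$, choose $a\in(0,1)$ with $\mu<2a/(1+a)\le\theta$. For large $\lambda$, the function $\bar f(z)=2z/\epsilon-\lambda(1+a)$ is a minorant of $f(1,\cdot)$. The step from $1$ with this model leads to $-1$. The test reads $2a\lambda\ge\mu(\lambda(1+a)+2/\epsilon)$, and it holds for large $\lambda$.

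If $\mu=1$, take $a=\theta$. The exact step leads from $1$ to $-1$ when $\epsilon\lambda(a-1)\ge2$. In both cases, symmetry gives the cycle $1,-1,1,\dots$

(b) On $C=\mathbb C$, let $a=\mu^2L/\theta\le\mu L$ and

$$f(x,y)=\max\big\{\langle(a-iL)x,y-x\rangle,\ \langle(a-i\mu L)x,y-x\rangle\big\}.$$

Each of the two pieces satisfies (H2) by Proposition 3, hence so does their maximum. Since $f(0,\cdot)=0$ and $f(y,0)=-a|y|^2$, the only solution is $0$. Condition (H1) follows from

$$-f(y,z)\le\sqrt2\,\mu L|y|\,|z-y|\le\theta a|y|^2+L|z-y|^2 .$$

Take the first piece as the model. Then

$$x^{k+1}=(1-\epsilon a+i\epsilon L)x^k,\qquad v_k=\epsilon(a^2+L^2)|x^k|^2,\qquad w_k=\epsilon(a^2+\mu L^2)|x^k|^2\ge\mu v_k .$$

For $\epsilon\ge2a/L^2=2\mu^2/(\theta L)$, the multiplier has modulus greater than $1$. So the sequence diverges if $x^0\ne0$.

(c) We first obtain failure for $\epsilon\ge8\mu/(\theta L)$. If $\mu\ge1/4$, use the example of (b) with $\mu$ replaced by $1$. It is monotone, and its steps are exact, hence admissible for every $\mu$.

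If $\mu<1/4$, apply Lemma 4 with

$$P=1,\qquad r_1=1,\qquad b=\sin\omega_1=4\mu/\theta,\qquad a=b/\theta .$$

By (18) and (19),

$$\mu(\|p^0\|^2+\chi)\le\mu(2b^2+2a)\le b^2\le\langle F(x^0),p^0\rangle,$$

so (20) holds. Since $b/\epsilon\le L$, the operator $F/\epsilon$ is $2L$-Lipschitz and co-coercive with constant $1/(2\theta L)$. Proposition 3 gives (H1) and (H2).

Next, apply Theorem 6 with $\alpha=4$ and $\gamma=1/(2L)$. It gives failure for $\mu\le\mu_0$ and $\epsilon\ge2\mu/(L\ln(1/\mu))$, and Proposition 3 again gives (H1) and (H2).

For $\mu\le\mu_0$ we have $\min\{8/\theta,2/\ln(1/\mu)\}\le10/(\theta+\ln(1/\mu))$. For $\mu>\mu_0$ we have $\theta+\ln(1/\mu)\le\theta(1+\ln(1/\mu_0))$. So $K_0=10(1+\ln(1/\mu_0))$ is suitable. □

**Remark 3** The stronger conditions (i) and (ii) cannot replace (H2) either. In example (a), replace $ax$ by

$$F(x)=4\operatorname{sign}(x)\max\{|x|-\tfrac12,0\},$$

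and let $g(x,y)=\lambda|F(x)-F(y)|$. Then (ii) holds with $c=2$ and any $d>0$.

Condition (i) holds with $\gamma=1/4$. If $F(x)=F(y)$ or $|x-y|\ge1/2$, this follows from $f(x,y)+f(y,x)=-|x-y|\,g(x,y)$. Otherwise $x$ and $y$ have the same sign, and $f(x,y)\ge0$ implies $f(y,x)\le-\lambda|x-y|\le-g(x,y)/4$.

These constants do not depend on $\lambda$. Yet the exact iteration cycles between $1$ and $-1$ whenever $\epsilon\lambda\ge2$.
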